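# Ishikawa-hybrid proximal point algorithm for NSVI systems: a counterexample and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Qiu stated an existence and linear convergence theorem for an Ishikawa-hybrid proximal point algorithm applied to a nonlinear set-valued inclusions (NSVI) system. The theorem is shown to be false, even on the real line, so it cannot be proved as stated. After a correction of the system and of one sign in the algorithm, a replacement is given a short proof in an arbitrary real Banach space. A solution exists if a $2\times2$ matrix of Lipschitz constants has spectral radius less than one. If the outer step sizes also stay away from zero, the algorithm converges linearly when the coupling maps are single-valued. For set-valued coupling maps, linear convergence is proved under a Nadler-type selection rule and a bound on the inner step sizes. Examples show that the spectral threshold, the single-valued rate and the constant in the step size bound cannot be improved in general.

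**MSC:** 49J40; 47H06

**Keywords:** set-valued inclusions system; $(A,\eta)$-accretive mapping; Ishikawa-hybrid proximal point algorithm; spectral radius; convergence rate

## 1 Introduction

Systems of variational inclusions are commonly solved by rewriting them as fixed point equations for resolvents. Lan, Cho and Verma [2] developed the resolvent of an $(A,\eta)$-accretive mapping. Verma [3] and Li, Xu and Jin [4] studied hybrid proximal algorithms built on resolvents of this kind. Li and Qiu [1] considered the system

$$f(x)\in F(z,y)+M(y),\qquad g(y)\in G(w,x)+N(x),\qquad z\in S(x),\quad w\in T(y). \tag{1}$$

Their main result [1, Theorem 5.1] asserts that (1) has a solution and that their algorithm converges linearly to one at an explicit rate $\|\Psi\|$. It assumes Lipschitz, accretivity and relaxed cocoercivity properties, together with the numerical conditions [1, (21)]. When the two components share their constants and $\tau=\rho=1$, these conditions read

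$$\begin{gathered}
\max\{\mu\gamma+l,\ \alpha\beta\nu\theta(2-\beta),\ \beta\nu(1+2\alpha\theta)\}<r-m,\\
\frac{2\beta(1-\alpha)\theta+\alpha\beta\theta^2}{\alpha+\beta}<1-\theta,\qquad
1-\beta+2\beta\theta+3\beta\theta(1-\alpha+\alpha\theta)<1,
\end{gathered}\tag{2}$$

where $l^q=\omega^q+c_q\kappa^q+q\sigma\omega^q-q\varphi$ and $\theta=(\mu\gamma+l)/(r-m)$. The next two examples use the notation of [1].

**Example 1.1** (The theorem is false). Let $X=\mathbb R$, $q=2$, $c_q=1$, $\eta_i(x,y)=x-y$, $A=B=I$ and $M=N=S=T\equiv\{0\}$. For $s=\pm1$, $0<\nu\le3$ and $\delta\in\mathbb R$, put

$$f=g=sI,\qquad F(z,y)=-\nu y-\delta,\qquad G(w,x)=-\nu x.$$

Take $r=\omega=\kappa=\tau=\rho=\sigma=1$, $\varphi=2$ and $m=\mu=\gamma=1/10$. Use the constant steps $\alpha=0$, $\beta=1/4$ and no errors. Then $l=0$ and $\theta=1/90$, and (2) becomes

$$\max\{1/100,\ 0,\ \nu/4\}<9/10,\qquad 1/45<89/90,\qquad 55/72<1.$$

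The asserted rate [1, (24)] is $\|\Psi\|=55/72$.

For $s=1$, relaxed cocoercivity is the inequality $a^2\ge-\sigma a^2+\varphi a^2$, which is true. So every hypothesis of [1, Theorem 5.1] holds. For $s=-1$, the hypotheses hold with cocoercivity taken with respect to $-f$ and $-g$. We include this case because the sign of $f$ changes between formulas (8) and (9) of [1], and we wish to show that repairing the sign is not enough.

(a) If $\nu=\delta=1$, then (1) reads $sx=-y-1$, $sy=-x$. There is no solution for either sign. This also refutes [1, Theorem 3.2], whose numerical condition here is $1/100<9/10$.

(b) If $\nu=3$ and $\delta=0$, the only solution is $(0,0)$. The iterates from $(1,1)$ are $x^n=y^n=((7+s)/4)^n$, which diverge.

(c) If $s=-1$, $\nu=1/2$ and $\delta=0$, the iterates from $(1,1)$ are $x^n=y^n=(7/8)^n$. They converge, but $7/8>\|\Psi\|$.

**Example 1.2** (The arguments of $M$ and $N$). Take $M=N=I$, $f=g=-I$, $F\equiv1$ and $G\equiv0$. Then (1) reads $-x=1+y$, $-y=x$, and has no solution although $F$ and $G$ are constant. The resolvent equations [1, (5)] do have a solution. They encode the system with $M(x)$ in the first inclusion and $N(y)$ in the second.

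We therefore study the system encoded by those resolvent equations. Write $(x_1,x_2,z_1,z_2)$ for $(x,y,z,w)$, and write $A_i,M_i,F_i,S_i,f_i$ $(i=1,2)$ for the pairs $(A,B)$, $(M,N)$, $(F,G)$, $(S,T)$, $(f,g)$. **Throughout, $j=3-i$.** The problem is to find $x_i\in X$ and $z_i\in S_i(x_i)$ with

$$f_i(x_i)\in F_i(z_i,x_j)+M_i(x_i)\qquad(i=1,2). \tag{3}$$

The purpose of this paper is to prove a corrected form of [1, Theorem 5.1] for (3). The argument in [1] treats the largest entry of a matrix as an operator norm. We use the spectral radius instead, and take eigenvectors as weights. A right eigenvector controls the distance to a solution, and a left eigenvector controls the residual. Each gives a one-line recurrence. No auxiliary iterations, smoothness or cocoercivity are needed.

The tools are classical. Contraction matrices go back to Perov [5]; see Czerwik [6] for set-valued systems and Precup [7] for operator systems. Our existence proof is Nadler's iteration [8] in that setting. Part (i) of Theorem 5.1 is a weighted form of the usual estimate for the Ishikawa iteration [9] of a contraction. For set-valued Ishikawa iterations, Sastry and Babu [10] chose selections relative to a fixed point, and Song and Wang [11] chose them by Nadler's lemma. We know of no earlier correction of [1].

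## 2 Preliminaries

Let $X$ be a real Banach space and $q>1$. Fix a map $J_q:X\to X^*$ with $\langle x,J_q(x)\rangle=\|x\|^q$ and $\|J_q(x)\|=\|x\|^{q-1}$. Let $CB(X)$ be the family of nonempty closed bounded subsets of $X$, with Hausdorff metric $D$.

**Definition 2.1** The inequalities below are required for all values of the variables.

(i) $\eta:X\times X\to X$ is *$\tau$-Lipschitz* if $\|\eta(x,x')\|\le\tau\|x-x'\|$.

(ii) $F:X\times X\to X$ is *$(\mu,\nu)$-Lipschitz* if $\|F(z,y)-F(z',y')\|\le\mu\|z-z'\|+\nu\|y-y'\|$.

(iii) $A:X\to X$ is *$r$-strongly $\eta$-accretive* if $\langle Ax-Ax',J_q(\eta(x,x'))\rangle\ge r\|x-x'\|^q$.

(iv) $M:X\to2^X$ is *$(A,\eta)$-accretive with constant $m\ge0$* if $(A+\rho M)(X)=X$ for all $\rho>0$ and
$$\langle u-u',J_q(\eta(x,x'))\rangle\ge-m\|x-x'\|^q\qquad(u\in M(x),\ u'\in M(x')).$$

**Definition 2.2** A map $S:X\to CB(X)$ is *$\gamma$-Lipschitz* if $D(S(x),S(x'))\le\gamma\|x-x'\|$ for all $x,x'$. Two points $(x,z)$ and $(x',z')$ of its graph are *$\varepsilon$-matched* if
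$$\|z-z'\|\le(1+\varepsilon)\gamma\|x-x'\|.$$

Given $z\in S(x)$, $x'\in X$ and $\varepsilon>0$, such a $z'$ exists, because $S(x')$ is closed and $\operatorname{dist}(z,S(x'))\le\gamma\|x-x'\|$. If $S$ is single-valued, any two points of its graph are $0$-matched.

The following lemma is from [2]. We include its proof.

**Lemma 2.3** *Let $\eta,A,M$ be as in Definition 2.1, and let $\rho>0$ with $m\rho<r$. Then $R^\rho=(A+\rho M)^{-1}$ is everywhere defined, single-valued and $\tau^{q-1}/(r-m\rho)$-Lipschitz.*

*Proof* The map $A+\rho M$ is onto. If $a\in(A+\rho M)(x)$ and $a'\in(A+\rho M)(x')$, then
$$(r-m\rho)\|x-x'\|^q\le\langle a-a',J_q(\eta(x,x'))\rangle\le\tau^{q-1}\|a-a'\|\,\|x-x'\|^{q-1}.\qquad\square$$

**Standing assumptions (H).** For $i=1,2$:

- $\eta_i$ is $\tau_i$-Lipschitz, and $A_i$ is $r_i$-strongly $\eta_i$-accretive and $\omega_i$-Lipschitz;
- $M_i$ is $(A_i,\eta_i)$-accretive with constant $m_i$, and $m_i\rho_i<r_i$;
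- $A_i+\rho_if_i$ is $l_i$-Lipschitz, $F_i$ is $(\mu_i,\nu_i)$-Lipschitz, and $S_i:X\to CB(X)$ is $\gamma_i$-Lipschitz.

Here $\tau_i,r_i,\rho_i,\nu_i>0$, and the other constants are nonnegative. Put

$$L_i=\frac{\tau_i^{q-1}}{r_i-m_i\rho_i},\qquad \theta_i=L_i(l_i+\rho_i\mu_i\gamma_i),\qquad b_i=L_i\rho_i\nu_i,\qquad K=\begin{pmatrix}\theta_1&b_1\\ b_2&\theta_2\end{pmatrix}.$$

The spectral radius $k$ of $K$ is the larger root of $(k-\theta_1)(k-\theta_2)=b_1b_2$. Hence $k>\max_i\theta_i$, and $k<1$ holds exactly when
$$\theta_1<1,\qquad\theta_2<1,\qquad b_1b_2<(1-\theta_1)(1-\theta_2).$$
The positive vectors $v=(b_1,k-\theta_1)$ and $\pi=(b_2,k-\theta_1)$ are right and left eigenvectors of $K$. Explicitly,

$$b_iv_j=(k-\theta_i)v_i,\qquad \sum_i\pi_i(\theta_ia_i+b_ia_j)=k\sum_i\pi_ia_i\quad(a_1,a_2\in\mathbb R). \tag{4}$$

**Remark 2.4** Smoothness and cocoercivity serve only to supply a value of $l_i$. In a $q$-uniformly smooth space, Xu [12] proved that $\|a+b\|^q\le\|a\|^q+q\langle b,J_q(a)\rangle+c_q\|b\|^q$ for a constant $c_q$. Write $\Delta f=f(x)-f(x')$ and $\Delta A=Ax-Ax'$. Suppose that $f$ is $\kappa$-Lipschitz, $A$ is $\omega$-Lipschitz and
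$$\langle\Delta A,J_q(-\Delta f)\rangle\ge-\sigma\|\Delta A\|^q+\varphi\|x-x'\|^q$$
with $\sigma,\varphi>0$. Choosing $a=-\rho\Delta f$ and $b=-\Delta A$ shows that $A+\rho f$ is $l$-Lipschitz with
$$l^q=\rho^q\kappa^q+c_q\omega^q+q\rho^{q-1}(\sigma\omega^q-\varphi).$$
This remark is not used below.

## 3 Existence theorem of solutions

For $0<\rho\le\rho_i$, let $R_i^\rho=(A_i+\rho M_i)^{-1}$ and
$$H_i^\rho(x,y,z)=R_i^\rho\big(A_ix+\rho f_i(x)-\rho F_i(z,y)\big),\qquad H_i=H_i^{\rho_i}.$$

**Theorem 3.1** *Assume* (H). *Points $x_i\in X$, $z_i\in S_i(x_i)$ solve* (3) *if and only if $x_i=H_i(x_i,x_j,z_i)$ for $i=1,2$. Each $H_i$ is continuous. If $(x,z)$ and $(x',z')$ are $\varepsilon$-matched for $S_i$, then*
$$\|H_i(x,y,z)-H_i(x',y',z')\|\le(1+\varepsilon)\theta_i\|x-x'\|+b_i\|y-y'\|. \tag{5}$$

*Proof* The fixed point equation means $A_ix_i+\rho_i(f_i(x_i)-F_i(z_i,x_j))\in A_ix_i+\rho_iM_i(x_i)$, which is (3). For arbitrary arguments, Lemma 2.3 bounds the left side of (5) by
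$$L_i\big(l_i\|x-x'\|+\rho_i\mu_i\|z-z'\|+\rho_i\nu_i\|y-y'\|\big).$$
This gives continuity and (5). $\square$

**Theorem 3.2** *Assume* (H) *and $k<1$. Then* (3) *has a solution. It is unique if $S_1,S_2$ are single-valued.*

*Proof* Choose $\varepsilon>0$ with $(1+\varepsilon)k<1$. Starting from any $x_i^0$ and $z_i^0\in S_i(x_i^0)$, put $x_i^{n+1}=H_i(x_i^n,x_j^n,z_i^n)$. Choose $z_i^{n+1}$ so that $(x_i^{n+1},z_i^{n+1})$ is $\varepsilon$-matched with $(x_i^n,z_i^n)$. By (5) and (4),
$$\sum_i\pi_i\|x_i^{n+2}-x_i^{n+1}\|\le(1+\varepsilon)k\sum_i\pi_i\|x_i^{n+1}-x_i^n\|.$$
So the increments of $x_i^n$, and hence those of $z_i^n$, decay geometrically. Let $x_i^*,z_i^*$ be the limits. Since $\operatorname{dist}(z_i^n,S_i(x_i^*))\le\gamma_i\|x_i^n-x_i^*\|\to0$, we have $z_i^*\in S_i(x_i^*)$. Continuity gives $x_i^*=H_i(x_i^*,x_j^*,z_i^*)$.

If the $S_i$ are single-valued, (5) and (4) give $\sum_i\pi_i\|x_i-x_i'\|\le k\sum_i\pi_i\|x_i-x_i'\|$ for any two solutions, so they coincide. $\square$

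## 4 Ishikawa-hybrid proximal algorithm

The algorithm of Li and Qiu combines Ishikawa's two steps [9] with relative errors of the kind used by Rockafellar [13].

**Algorithm 4.1** Let $\alpha_i^n,\beta_i^n\in[0,1]$, $\xi_i^n,\zeta_i^n\ge0$ and $0<\rho_i^n\le\rho_i$, with $\xi_i^n\to0$, $\zeta_i^n\to0$ and $\rho_i^n\to\rho_i$. From arbitrary $x_1^0,x_2^0\in X$, generate
$$u_i^n=(1-\alpha_i^n)x_i^n+\alpha_i^ne_i^n,\qquad x_i^{n+1}=(1-\beta_i^n)x_i^n+\beta_i^nd_i^n,$$
where $z_i^n\in S_i(x_i^n)$, $t_i^n\in S_i(u_i^n)$ and
$$\begin{aligned}
\|e_i^n-H_i^{\rho_i^n}(x_i^n,x_j^n,z_i^n)\|&\le\xi_i^n\|e_i^n-x_i^n\|,\\
\|d_i^n-H_i^{\rho_i^n}(u_i^n,x_j^n,t_i^n)\|&\le\zeta_i^n\|d_i^n-u_i^n\|.
\end{aligned}$$

**Remark 4.2** This is [1, (18)–(19)] with one sign corrected. The condition on $e_1^n$ is printed there with $+\rho_1^nF$, whereas the other three conditions and the resolvent equations have a minus sign. The rules for choosing $z_i^n$ and $t_i^n$ are given in Theorem 5.1.

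Below, $o(1)$ denotes a scalar sequence that tends to zero and does not depend on the iterates. Estimates containing it are meant for large $n$. The next lemma uses the classical resolvent identity to absorb the variation of $\rho_i^n$ into the errors.

**Lemma 4.3** *Assume* (H), *and put $h_i^n=H_i(x_i^n,x_j^n,z_i^n)$ and $p_i^n=H_i(u_i^n,x_j^n,t_i^n)$. Then*
$$\|e_i^n-h_i^n\|\le o(1)\|h_i^n-x_i^n\|,\qquad\|d_i^n-p_i^n\|\le o(1)\|p_i^n-u_i^n\|. \tag{6}$$

*Proof* Let $h=H_i(x,y,z)$, $a=f_i(x)-F_i(z,y)$ and $0<\rho\le\rho_i$. Then $a+(A_ix-A_ih)/\rho_i\in M_i(h)$, so
$$h=R_i^\rho\big(A_ix+\rho a+(1-\rho/\rho_i)(A_ih-A_ix)\big).$$
Since $R_i^\rho$ is $L_i$-Lipschitz, $\|h-H_i^\rho(x,y,z)\|\le L_i\omega_i(1-\rho/\rho_i)\|h-x\|$. If $\|e-H_i^\rho(x,y,z)\|\le\xi\|e-x\|$, the triangle inequality now gives
$$(1-\xi)\|e-h\|\le\big(\xi+L_i\omega_i(1-\rho/\rho_i)\big)\|h-x\|.$$
Apply this to each of the two error conditions. $\square$

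## 5 Convergence of Ishikawa-hybrid proximal Algorithm 4.1

A sequence *converges linearly with rate* $\Lambda<1$ if its distance to its limit is $O(\lambda^n)$ for every $\lambda>\Lambda$. Fix positive numbers $\varepsilon_n\to0$, for instance $\varepsilon_n=1/(n+1)$ as in [1].

**Theorem 5.1** *Assume* (H) *and $k<1$. Then* (3) *has a solution. Let sequences be generated by Algorithm 4.1 with $\liminf_n\beta_i^n>0$ for $i=1,2$.*

(i) *Suppose that $S_1,S_2$ are single-valued. More generally, suppose that for some solution $(x_i^*,z_i^*)_{i=1,2}$, both $(x_i^n,z_i^n)$ and $(u_i^n,t_i^n)$ are $\varepsilon_n$-matched with $(x_i^*,z_i^*)$ for all $i,n$. Then $(x_i^n,z_i^n)_{i=1,2}$ converges linearly to that solution with rate*
$$\Lambda=1-(1-k)\min_i\liminf_n\beta_i^n(1+\alpha_i^n\theta_i)<1.$$

(ii) *Suppose instead that both $(u_i^n,t_i^n)$ and $(x_i^{n+1},z_i^{n+1})$ are $\varepsilon_n$-matched with $(x_i^n,z_i^n)$ for all $i,n$, and that*
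$$(1+k)\big(1+\theta_i\limsup_n\alpha_i^n\big)<2\qquad(i=1,2). \tag{7}$$
*Then $(x_i^n,z_i^n)_{i=1,2}$ converges linearly to a solution with rate*
$$\Lambda'=1-\min_i\liminf_n\beta_i^n\big(2-(1+k)(1+\alpha_i^n\theta_i)\big)<1.$$

*Proof* Existence is Theorem 3.2. We omit the indices $i$ and $n$ where they are fixed.

(i) Put $E_n=\max_i\|x_i^n-x_i^*\|/v_i$ and $a=v_iE_n$. Then $\|x-x^*\|\le a$, and (4) gives $b_i\|x_j^n-x_j^*\|\le(k-\theta)a$. By (5), $\|h-x^*\|\le(k+o(1))a$. In particular $\|h-x\|=O(a)$, so by (6) the same bound holds for $\|e-x^*\|$. Hence
$$\|u-x^*\|\le\big(1-\alpha(1-k)+o(1)\big)a.$$
Using (5) again,
$$\|p-x^*\|\le(1+\varepsilon_n)\theta\|u-x^*\|+(k-\theta)a\le\big(k-\alpha\theta(1-k)+o(1)\big)a.$$
Thus $\|p-u\|=O(a)$, and by (6) the last bound also holds for $\|d-x^*\|$. Therefore
$$\|x_i^{n+1}-x_i^*\|\le(1-\beta)a+\beta\|d-x^*\|\le\big(1-\beta(1-k)(1+\alpha\theta)+o(1)\big)a.$$
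Dividing by $v_i$ and maximizing over $i$ gives $E_{n+1}\le(\Lambda+o(1))E_n$. This proves the assertion for $x_i^n$, and the matching condition transfers it to $z_i^n$.

(ii) Put $s=s_i^n=\|h_i^n-x_i^n\|$ and $W_n=\sum_i\pi_is_i^n$. By (6), $\|u-x\|\le(\alpha+o(1))s$. By (5), $\|p-h\|\le(\alpha\theta+o(1))s$. Thus $\|p-u\|=O(s)$, and (6) gives $\|d-h\|\le(\alpha\theta+o(1))s$. Since $x_i^{n+1}=(1-\beta)x+\beta d$, it follows that

$$\begin{aligned}
\Delta_i:=\|x_i^{n+1}-x_i^n\|&\le\big(\beta(1+\alpha\theta)+o(1)\big)s,\\
\|x_i^{n+1}-h_i^n\|&\le\big(1-\beta+\beta\alpha\theta+o(1)\big)s.
\end{aligned}\tag{8}$$

By (5) and (4),
$$\sum_i\pi_i\|h_i^{n+1}-h_i^n\|\le(1+\varepsilon_n)k\sum_i\pi_i\Delta_i.$$
Insert these estimates into $s_i^{n+1}\le\|x_i^{n+1}-h_i^n\|+\|h_i^{n+1}-h_i^n\|$ to obtain
$$W_{n+1}\le\sum_i\pi_i\Big(1-\beta_i^n\big(2-(1+k)(1+\alpha_i^n\theta_i)\big)+o(1)\Big)s_i^n\le(\Lambda'+o(1))W_n.$$

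So $W_n=O(\lambda^n)$ for every $\lambda\in(\Lambda',1)$. By (8) and the matching condition, the increments of $x_i^n$ and $z_i^n$ are $O(\lambda^n)$. Both sequences therefore converge, with error $O(\lambda^n)$, to limits $x_i^*$ and $z_i^*$. As in Theorem 3.2, $z_i^*\in S_i(x_i^*)$. Finally, $s_i^n\to0$ gives $x_i^*=H_i(x_i^*,x_j^*,z_i^*)$, so the limit solves (3). $\square$

**Remark 5.2** The proof in [1] uses $\|z-z^*\|\le\gamma\|x-x^*\|$ for its selections without deriving this from its selection rule. Part (i) makes that assumption explicit. Part (ii) needs no knowledge of a solution. Its condition on $z_i^{n+1}$ follows from the rule [1, (20)], and its condition on $t_i^n$ can always be met. Condition (7) holds for all inner step sizes when $k\le\sqrt2-1$, and for all sufficiently small ones when $k<1$.

**Remark 5.3** (Sharpness). In the following examples, $X=\mathbb R$, $q=2$, $\eta_i(x,y)=x-y$, $A_i=I$, $M_i\equiv\{0\}$, $m_i=0$ and $\rho_i^n=\rho_i=r_i=\tau_i=1$. There are no errors, and the steps $\alpha,\beta$ are constant unless stated otherwise. Thus $H_i(x,y,z)=x+f_i(x)-F_i(z,y)$. In (a) and (b), $S_i\equiv\{0\}$.

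(a) *The condition $k<1$.* Given any $K$ with $k\ge1$, choose $f_i,F_i$ so that $H_i=(\theta_ix+b_iy)/k+1$. Then (H) holds with the matrix $K$. By (4), a solution would satisfy $\sum_i\pi_ix_i=\sum_i\pi_ix_i+\pi_1+\pi_2$, which is impossible.

(b) *The rate $\Lambda$ and the outer steps.* Let $H_i=\theta x+by$ with $k=\theta+b<1$, and start at $(1,1)$. Each step multiplies both coordinates by exactly $1-\beta(1-k)(1+\alpha\theta)$, so $\Lambda$ is attained. If instead $\beta_i^n=1/2$ when $n$ is a square and $\beta_i^n=0$ otherwise, convergence is not linear. A condition on $\limsup_n\beta_i^n$, as in [1], is therefore not enough.

In (c) and (d), $f_i=-I$ and $F_i(z,y)=-z$, so $H_i=z$. The maps $S_i$ are $\tfrac12$-Lipschitz. Hence $\theta_i=1/2$ and $k=1/2+\nu$, where $\nu=\nu_1=\nu_2>0$ is arbitrarily small.

(c) *The rule for $t_i^n$.* Let $S_i(x)=\{x/2,\ x/2+1\}$, so every solution has $x_i\in\{0,2\}$. Take $\alpha=\beta=1/2$, $z_i^n=x_i^n/2$ and $t_i^n=u_i^n/2+1$. Both (7) and the rule [1, (20)] hold. However, $x_i^{n+1}=\frac{11}{16}x_i^n+\frac12$, so $x_i^n\to8/5$.

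(d) *The constant $2$ in* (7). Let $S_i(x)=[x/2-1,\ x/2+1]$, $2/3<\alpha<1$ and $\beta=8/(6+3\alpha)<1$. Then
$$x_i^n=(-1)^n,\qquad z_i^n=-\tfrac12x_i^n,\qquad u_i^n=\big(1-\tfrac32\alpha\big)x_i^n,\qquad t_i^n=z_i^n+\tfrac12(u_i^n-x_i^n)$$
is a nonconvergent run of Algorithm 4.1 that obeys the selection rule of (ii). The left side of (7) is $(3/2+\nu)(1+\alpha/2)$, which tends to $2$ as $\alpha\downarrow2/3$ and $\nu\downarrow0$. So $2$ cannot be replaced by a larger constant.
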